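# A Short Convergence Proof for the Adaptive Collaborative Neurodynamic Approach to Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen's Adaptive Neurodynamic Approach (ANA) seeks a Nash Equilibrium (NE) of a normal-form game by a penalized gradient flow, whose penalty gain grows while the state is infeasible. This paper gives a short proof that every state of the ANA, for every game and initial point, converges to the critical point set. One inequality for the distance to the constraint set bounds both the trajectory and its total time outside that set. An energy estimate then gives convergence, without any invariance argument. The further claim that a particle swarm of such flows finds an NE with probability one is shown to be false as printed. After a necessary repair, it is proved in a stronger form: an exact NE is returned after finitely many rounds, with a geometric tail bound.

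## I. Introduction

The equilibria of a finite game are the feasible zeros of the sum of squared positive regrets, a function proposed for computation by McKelvey [2]. This function is non-convex, so local descent must be combined with global search. Chen [1] uses the ANA for descent and restarts it by a particle swarm rule. The combination is called the Adaptive Collaborative Neurodynamic Approach (ACNA). The main results of [1] are that the ANA converges to the critical point set [1, Thm. 3.3] and that, consequently, the ACNA finds an NE with probability one [1, Thm. 4.1].

The analysis in [1] follows the scheme used for networks with a fixed penalty [3], [4], and we know of no shorter treatment of the adaptive flow. Boundedness is proved by contradiction. A second Lyapunov function, a case distinction and an eigenvalue estimate are used to reach the constraint set. Invariance is argued next, and the limit is identified through convergence in measure and almost accumulation points. The global step is referred to [5]. However, the algorithm of [5] has a mutation step that the ACNA lacks, and plain swarms are known to stagnate [6]. This raises a question: *can convergence be proved directly, and what does the probability-one statement really require?*

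The contributions are as follows.

1. The convergence theorem [1, Thm. 3.3] is proved with no added hypothesis (Theorem 3.3). The simplification is to bound the *total time* of infeasibility, which makes the reaching and invariance arguments unnecessary. The proof uses only subgradient inequalities and Gronwall's inequality.
2. The probability-one theorem cannot be proved as printed, since it fails in a $2\times2$ game (Example 5.1). We prove it for a repaired ACNA (Theorem 4.1). In particular, we prove that the equilibria attract a set of positive measure, which [1] only asserts.
3. The auxiliary claims of existence and of eventual confinement to the constraint set [1, Thms. 3.1, 3.2] need a solution concept, because the literal equation may have no solution (Example 5.2). We prove both in full for Filippov solutions. For other solutions, confinement is proved only under a condition (Theorem 3.2). Neither main result depends on it.

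## II. Preliminary and Problem Statement

### A. Notations

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell^1$ norms, $a_+=\max\{a,0\}$, and $\partial f$ for the subdifferential of a convex function $f$. Along a trajectory, $f(x(t))$ is abbreviated to $f$. Relations between time derivatives hold almost everywhere (a.e.).

### B. Normal-Form Game with Mixed Strategies

Player $i\in\{1,\dots,N\}$ has pure strategies $s^i_1,\dots,s^i_{m_i}$ and chooses a probability vector $x^i\in\mathbb R^{m_i}$. The profiles $x=(x^1,\dots,x^N)$ form a product of simplices $X\subset\mathbb R^m$, where $m=\sum_i m_i$. The expected payoffs $u^i$ are regarded as multilinear functions on all of $\mathbb R^m$. A profile $x\in X$ is an NE if no player gains by changing only their own strategy.

### C. Optimization Problem Transformation

Put
$$z^i_j(x)=u^i(s^i_j,x^{-i})-u^i(x),\qquad Q(x)=\sum_{i,j}\big(z^i_j(x)\big)_+^2 .$$
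Since $u^i$ is linear in $x^i$, a point of $X$ is an NE exactly when $Q$ vanishes there. An NE exists [7], so the NEs are the global minimizers of $Q$ on $X$. The function $Q$ is $C^1$, and the Cauchy–Schwarz inequality gives
$$\|\nabla Q\|^2\le 4Q\sum_{i,j}\|\nabla z^i_j\|^2. \tag{1}$$
The critical (KKT) point set is
$$\mathcal C=\{x\in X:\ \langle\nabla Q(x),y-x\rangle\ge0\ \text{ for all }y\in X\}.$$
The penalties of [1] are
$$G(x)=\sum_{i,j}\operatorname{dist}(x^i_j,[0,1]),\qquad H(x)=\|h(x)\|,\qquad h_i(x)=\sum_jx^i_j-1 .$$
Both are convex and globally Lipschitz, and $X$ is their common zero set. Let $d(x)=\operatorname{dist}(x,X)$. The following lemma is an elementary case of Hoffman's error bound [8].

**Lemma 2.1.** *With $c=2\sqrt N$, one has $d\le c\,(G+H)$ on $\mathbb R^m$.*

*Proof.* Clip the entries of $x$ to $[0,1]$ to obtain $y$. Then $\|x-y\|_1=G(x)$ and $\|h(y)\|_1\le G(x)+\sqrt N H(x)$. If a block of $y$ has sum above one, divide it by that sum. Otherwise, add the deficit to one of its entries. This gives a point of $X$ at $\ell^1$ distance $\|h(y)\|_1$ from $y$. Hence $d\le2G+\sqrt NH$. ∎

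## III. Main Results

### A. The Adaptive Neurodynamic Approach

Fix a continuous $\xi:[0,\infty)\to[0,1]$ with $\xi(0)=1$ and $\xi=0$ on $[1,\infty)$, such as $\xi(s)=(1-s)_+$. The formula for $\xi$ in [1] contains an undefined symbol, and these are the properties used in the proofs there. The ANA is
$$\dot x=-\xi(G(x))\nabla Q(x)-n,\qquad n=\zeta\kappa+\zeta^2\eta,\quad \kappa\in\partial G(x),\ \eta\in\partial H(x). \tag{2}$$
Let $\chi(t)=1$ if $x(t)\notin X$, and $\chi(t)=0$ otherwise. Then $\tau(t)=\int_0^t\chi$ is the time spent outside $X$.

**Definition 3.1.** A *state* is a locally absolutely continuous pair $(x,\zeta)$ satisfying (2), $\zeta(0)=0$ and $\chi\le\dot\zeta\le1$. It is *literal* if $\dot\zeta=\chi$, and *Filippov* if $\dot\zeta=1$.

**Remark 3.1.** The rule in [1] is $\dot\zeta=\operatorname{sign}(G+H)=\chi$, so every solution considered there is a state. Definition 3.1 allows $\operatorname{sign}(0)$ to be anywhere in $[0,1]$, which closes the graph of the right-hand side. Filippov's regularization [9] ignores the null set $X$ and therefore gives $\dot\zeta=1$.

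Two consequences of convexity will be used. First, the subgradient inequality gives
$$\langle n,x-y\rangle\ge\zeta G(x)+\zeta^2H(x)\ge0\qquad\text{for all }y\in X. \tag{3}$$
Second, every convex $f:\mathbb R^m\to\mathbb R$ obeys the standard chain rule
$$\dot f=\langle g,\dot x\rangle\qquad\text{for all }g\in\partial f(x(t)). \tag{4}$$
Indeed, $x$ and $f\circ x$ are differentiable at a.e. $t$, and $s\mapsto f(x(s))-\langle g,x(s)\rangle$ is minimal at $s=t$.

### B. Finite-Time Convergence to the Constraint Set

The continuous field $\xi(G)\nabla Q$ has compact support. Let $L$ be its maximal norm, and put $A=cL+1$ and $d_0=d(x(0))$.

**Theorem 3.1.** *A Filippov state exists from every $x(0)\in\mathbb R^m$, and every state extends to $[0,\infty)$. Every state satisfies, for all $t\ge0$,*
$$d(x(t))\le d_0+\frac{A^2}{2c},\qquad \tau(t)\le T:=2A+\sqrt{2cd_0}.$$

*Proof.* With $\dot\zeta=1$, the right-hand side of (2) is upper semicontinuous in $(t,x)$, has nonempty compact convex values, and is bounded on bounded time intervals. Any such inclusion has a global solution from every initial condition [9, §7]. A state on a bounded interval has bounded speed, so it has a limit at the endpoint and can be continued with $\dot\zeta=1$.

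If $x\in X$, then $0\in\partial d(x)$. If $x\notin X$, then $\nabla d(x)=(x-y)/d(x)$, where $y$ is the nearest point of $X$. So (3), (4) and Lemma 2.1 give
$$c\,\dot d\le\Big(c\,\|\xi(G)\nabla Q\|-\min\{\zeta,\zeta^2\}\Big)\chi . \tag{5}$$
Since $\min\{\zeta,\zeta^2\}\ge\zeta-1\ge\tau-1$, the right-hand side is at most $(A-\tau)\dot\tau$. Integration yields
$$0\le c\,d\le c\,d_0+A\tau-\tfrac12\tau^2,$$
and both bounds follow. ∎

From now on, states are defined on $[0,\infty)$. By (1) and Theorem 3.1, there is a constant $M$, depending only on the game, $\xi$ and an upper bound for $d_0$, such that
$$\|\nabla Q\|^2\le2MQ\quad\text{along the state.} \tag{6}$$

**Theorem 3.2.** *Every state meets $X$ by time $T$. It stays in $X$ from some finite time on if $\zeta$ ever exceeds $A$, as it does for every Filippov state, or if $Q(x(t))\to0$.*

*Proof.* The set of times with $x(t)\notin X$ is open in $[0,\infty)$ and has measure at most $T$, which gives the first claim. If $\zeta\equiv0$, this set is empty. Otherwise, under either hypothesis, the bracket in (5) is eventually below a negative constant; for the second hypothesis, use (6). From then on $d$ is nonincreasing, and it falls at least at a fixed rate while positive. ∎

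**Remark 3.2.** We do not decide whether a state with $\zeta\le A$ throughout and $Q\not\to0$ can leave $X$ infinitely often. The argument in [1] leaves the same gap. Its invariance step needs a large gain, which is derived there only under the supposition that the state remains infeasible. The proofs below do not use Theorem 3.2.

### C. Convergence Analysis

Let $W=Q+\zeta G+\zeta^2H\ge0$ be the penalized cost.

**Lemma 3.1.** *Every state has $\int_0^\infty\|\dot x\|^2<\infty$. If $\zeta(s)>0$ and $t\ge s$, then*
$$W(t)+\frac12\int_s^t\|\dot x\|^2\le e^{MT}\Big(1+\frac{T}{\zeta(s)}\Big)^2W(s). \tag{7}$$

*Proof.* By (4) and (2),
$$\begin{aligned}\dot W&=\langle\nabla Q+n,\dot x\rangle+\dot\zeta\,(G+2\zeta H)\\&=-\|\dot x\|^2+(1-\xi(G))\langle\nabla Q,\dot x\rangle+\dot\zeta\,(G+2\zeta H).\end{aligned}$$
The last two terms vanish when $x\in X$. Otherwise, they are at most $\frac12\|\dot x\|^2+MQ$ and $2W/\zeta$, respectively. Thus, on $[s,\infty)$,
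$$\dot W+\tfrac12\|\dot x\|^2\le(M+2/\zeta)\,\dot\tau\,W .$$
Since $\zeta\ge\zeta(s)+\tau-\tau(s)$, the integral of $(M+2/\zeta)\dot\tau$ is at most $MT+2\log(1+T/\zeta(s))$. Gronwall's inequality, applied to the left-hand side of (7), proves (7).

As $\dot x$ is bounded on $[0,s]$, square integrability follows unless $\zeta\equiv0$. In that case $\chi=0$, and it follows from $\dot W=-\|\dot x\|^2$. ∎

**Theorem 3.3.** *For every $x(0)\in\mathbb R^m$, every state satisfies $\lim_{t\to\infty}\operatorname{dist}(x(t),\mathcal C)=0$.*

*Proof.* The trajectory is bounded, so it suffices to show that $x^*\in\mathcal C$ whenever $x(t_k)\to x^*$ with $t_k\to\infty$. The function $\|\dot x\|^2+\chi$ is integrable, so its integral over $I_k=[t_k,t_k+1]$ tends to zero. For large $k$ we can therefore choose $s_k\in I_k$ at which (2) holds, with $x(s_k)\in X$ and $\dot x(s_k)\to0$. Moreover,
$$\|x(s_k)-x(t_k)\|^2\le\int_{I_k}\|\dot x\|^2\to0,$$
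so $x(s_k)\to x^*$ and $x^*\in X$. At time $s_k$ we have $\xi(G)=1$, and (3) gives
$$\langle\nabla Q(x(s_k))+\dot x(s_k),\,y-x(s_k)\rangle\ge0\qquad\text{for all }y\in X.$$
Letting $k\to\infty$ shows that $x^*\in\mathcal C$. ∎

## IV. The Collaborative Approach and Global Optimal Solutions

The ACNA maintains $r$ particles with positions $\mathbf x_i$ and velocities $\mathbf v_i$. It also keeps individual records $p_i$ and a group record $p_g$, which are replaced only by points of strictly lower cost. The swarm rule is
$$\mathbf v_i\leftarrow\alpha\mathbf v_i+c_1l_1(p_i-\mathbf x_i)+c_2l_2(p_g-\mathbf x_i),\qquad \mathbf x_i\leftarrow\mathbf x_i+\mathbf v_i, \tag{8}$$
with weights $\alpha,c_1,c_2$ and random $l_1,l_2\in[0,1]$. The repaired procedure is as follows.

- **Step 1.** Choose any weights, positions and velocities. Fix a probability distribution $\pi$ whose support contains $X$, for example the uniform distribution on $X$ or on $[-10,10]^m$.
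- **Step 2.** Replace one position by an independent sample from $\pi$. Run the ANA from each position, and take any accumulation point as the output of that run.
- **Step 3.** Let $p_i$ be the best output of particle $i$ so far, and $p_g$ the best output overall.
- **Step 4.** Stop if $Q(p_g)=0$. Otherwise, apply (8) and return to Step 2.

The procedure in [1] differs in three respects. It does not resample. It uses the initial positions as the first records. It stops once $Q(p_g)$ has changed by at most $\epsilon$ in each of $\tilde T+1$ consecutive rounds. Example 5.1 shows that each of these features can cause failure. Resampling is the classical remedy for stagnation [10], [6].

The first lemma is a special case of the nonsmooth Morse–Sard theorem [11]. Wang [12, §6.1] uses the resulting gap for the same function $Q$, in a projected gradient iteration that stays inside $X$.

**Lemma 4.1.** *There is $\gamma>0$ such that every $x\in\mathcal C$ with $Q(x)<\gamma$ is an NE.*

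*Proof.* A set defined by a first-order formula in real polynomial inequalities is semialgebraic, and hence is a finite union of connected smooth submanifolds [13, Props. 2.2.4, 2.9.10]. This applies to $\mathcal C$. For a smooth curve $\omega$ in $\mathcal C$, criticality says that $s\mapsto\langle\nabla Q(\omega(t)),\omega(s)\rangle$ is minimal at $s=t$. Hence $(Q\circ\omega)'=0$, and $Q$ is constant on each submanifold. So $Q(\mathcal C)$ is finite, and any $\gamma>0$ below its positive elements will do. ∎

The ANA starts with zero gain and may leave $X$, so $Q$ need not decrease along it. Estimate (7) controls the increase.

**Lemma 4.2.** *Every NE $x^*$ has a neighborhood $U\subset\mathbb R^m$ such that all accumulation points of all states starting in $U$ are NEs.*

*Proof.* Let $0<\sigma\le1$ and $\|x(0)-x^*\|\le\sigma^2$. The implied constants below depend only on the game and $\xi$. Since all $z^i_j(x^*)\le0$, we have $Q(x(0))=O(\sigma^4)$.

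Take any $s$ with $\zeta(s)\le\sigma$, and let $q=\max_{[0,s]}\sqrt Q$. On $[0,s]$ we have $\tau\le\sigma$, $\|n\|=O(\sigma)$ and $\|\nabla Q\|=O(q)$. When $x\in X$, zero is a subgradient of both $G$ and $H$, so (4) gives $\langle n,\dot x\rangle=0$ and $\dot Q=-\|\dot x\|^2$. When $x\notin X$, (2) gives $\dot Q\le\|\nabla Q\|\,\|n\|$. Integrating,
$$q^2=O(\sigma^4+q\sigma^2),\qquad\text{so}\qquad q=O(\sigma^2).$$
Now (5) gives $d(x(s))=O(\sigma^2)$. Since $G+H=O(d)$, it follows that $W(s)=O(\sigma^3)$.

If $\zeta$ never reaches $\sigma$, this bound holds at all times. Otherwise, choose $s$ with $\zeta(s)=\sigma$. Then (7) gives $W(t)=O(\sigma)$ for all $t\ge s$. In both cases every accumulation point has $Q=O(\sigma)$, and it lies in $\mathcal C$ by Theorem 3.3. For small $\sigma$, Lemma 4.1 applies. ∎

**Theorem 4.1.** *For every finite game, Steps 1–4 stop at an exact NE after finitely many rounds with probability one. More precisely, there is $\beta>0$ such that more than $k$ rounds are needed with probability at most $(1-\beta)^k$.*

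*Proof.* All outputs lie in $X$ by Theorem 3.3, so the procedure can stop only at an NE. Take $U$ from Lemma 4.2 and put $\beta=\pi(U)>0$. The procedure stops no later than the first round whose sample lies in $U$. The first $k$ samples all miss $U$ with probability $(1-\beta)^k$. ∎

**Remark 4.1.** As in [1], each round uses the limiting behavior of a continuous-time flow. Theorem 4.1 counts such rounds and is not a bound on computing time.

## V. Examples

**Example 5.1 (the printed ACNA can fail).** For $0<\lambda\le1$, consider the $2\times2$ game
$$u^1=\lambda x^1_2(x^2_1+3x^2_2),\qquad u^2=\lambda x^2_2(x^1_1+3x^1_2).$$
Write $p=x^1_2$ and $q=x^2_2$. By strict dominance, the only NE is $p=q=1$. On $X$,
$$Q=\lambda^2\big[(1-p)^2(1+2q)^2+(1-q)^2(1+2p)^2\big].$$
At the vertex $w$ with $p=q=0$, both partial derivatives equal $2\lambda^2$. Choose $\rho>0$, independent of $\lambda$, so that both are positive on $X\cap B$, where $B$ is the closed ball of radius $2\rho$ about $w$. Then $\langle\nabla Q(x),x-w\rangle>0$ on $(X\cap B)\setminus\{w\}$, so $B$ contains no critical point other than $w$.

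By this inequality and (3), $\frac{d}{dt}\|x-w\|\le L\chi$ while $x\in B$. As $\lambda\to0$, we have $L=O(\lambda^2)$, and $T$ stays bounded for $d_0\le\rho$. Fix $\lambda$ so that $LT<\rho$. Every state starting within $\rho$ of $w$ then stays in $B$, and it converges to $w$ by Theorem 3.3.

Now run the procedure of [1]. As long as all positions have stayed within $\rho$ of $w$, each record is $w$ or an initial position. Three failures occur.

- *Early stopping.* Fix any weights, $\epsilon>0$ and $\tilde T$. Rule (8) is linear, with bounded coefficients, in the velocities and the deviations from $w$. If all initial pairs $(\mathbf x_i,\mathbf v_i)$ are close enough to $(w,0)$, the positions stay within $\rho$ of $w$ for $\tilde T+1$ rounds, and the record values differ by at most $\epsilon$. The procedure then stops near $w$. This has positive probability for independent uniform positions on $X$ or $[-10,10]^4$, with zero or Gaussian velocities. It still has positive probability with resampling, since finitely many samples may all fall near $w$.
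- *Stagnation.* Without the stopping rule, a swarm started at $(w,0)$ stays there forever. If $\alpha=0$, $c_1,c_2\ge0$ and $c_1+c_2\le1$, then (8) forms convex combinations, so every swarm started within $\rho$ of $w$ is trapped forever.
- *Infeasible records.* The cost $Q$ vanishes on $(1,\infty)^4$. If the initial positions lie there, the first group record is infeasible and is never replaced.

**Example 5.2 (a literal state need not exist).** In a $2\times2$ game, write $x^1=(a,b)$ and $y=x^2_1-x^2_2$, and let $u^1=ay$ and $u^2=(a-b)y$. Suppose that a literal state starts from $x^1=(\frac34,\frac14)$, $x^2=(\frac12,\frac12)$. We work on a sufficiently short time interval, on which $\kappa=0$ and $\xi(G)=1$.

The vector $\eta$ has equal entries within each block. Hence $\dot y=-2\partial_yQ$, which is continuous and equals $1$ at $t=0$. So $y>0$ for $t>0$, and
$$Q=(1-a)^2y^2+(a-b)^2(1-y)^2 .$$
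Put $\varphi=y\sqrt{1-a}$. Then $\dot\varphi\to\frac12$ as $t\to0$, so we may assume $\dot\varphi<1$. Summing (2) over each block gives
$$\dot h=2(\varphi^2,0)-2\zeta^2\nu,\qquad\|\nu\|\le1,\quad\langle\nu,h\rangle=H .$$
At a.e. time with $h=0$ we have $\dot h=0$, and thus $\varphi\le\zeta$. At a.e. time with $\varphi>\zeta$ we therefore have $\dot\zeta=1>\dot\varphi$. Since $\varphi(0)=\zeta(0)=0$, it follows that $\varphi\le\zeta$ throughout. Then $\langle h,\dot h\rangle\le2(\varphi^2-\zeta^2)H\le0$, so $x$ stays in $X$. The literal rule now forces $\zeta\equiv0$, contradicting $0<\varphi\le\zeta$ for $t>0$.

## VI. Conclusion

The convergence of the ANA follows from the integrability of $\chi+\|\dot x\|^2$, which one distance inequality and one energy inequality provide. Together with the finiteness of the set of critical values, the same estimates show that states starting near an NE accumulate only at NEs. The printed swarm procedure can miss this region. With resampling, feasible records and an exact stopping test, it finds an NE in finitely many rounds with probability one. Eventual confinement in the case described in Remark 3.2 is left open.
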